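# Conceptor Control of Untrained Reservoirs: A Sharp Threshold at $1/\sqrt2$ for Bias-Free Gaussian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conceptor is a matrix $0\le C\le I$ inserted into the update loop of a recurrent neural network. Conceptors were introduced to select patterns that had first been trained into the weights. I ask what they can do without that training. Consider $x(n+1)=C\tanh(Wx(n))$ with independent Gaussian weights of variance $g^2/N$, as the size $N$ grows. If $g<1/\sqrt2$, then with high probability every trajectory decays exponentially under every sequence of conceptors. If $g>1/\sqrt2$, a conceptor of rank $d$ makes the network follow any given odd $C^1$ vector field on $\mathbb R^d$, to any accuracy on a compact set, at a sufficiently small time step. Above the threshold, conceptors also approximate any periodic pattern by a stable orbit and morph between vector fields. They emulate all leaky networks with bounded weight norm, small leaking rate and up to a constant fraction of $N$ neurons. These positive results extend, above an explicit gain, to sub-Gaussian weights and to random biases whose law has $0$ in its support.

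**Notes on the structure of this report.** Section 1 is an informal account. Section 2 discusses earlier work and lists the tools. Section 3 states the results, and Section 4 proves them.

## 1 Overview

**Scientific context.** Jaeger [1] showed in simulations that one recurrent network can generate many patterns if its state is passed through a pattern-specific filter, a conceptor. His procedure has two stages. The random weights are first *loaded* with the patterns by regression, and a conceptor then selects one of them. This leaves open how much power lies in the conceptor itself. A conceptor never lengthens a vector, so one might expect it only to select among behaviors that the network already has.

**Summary of contribution.** For large Gaussian reservoirs without bias there are two regimes, separated by the spectral radius $1/\sqrt2$. Below it, no schedule of conceptors can sustain activity. Above it, loading is unnecessary: conceptors alone can program the reservoir with arbitrary smooth dynamics on compact sets, up to a slowing of time. The second regime includes spectral radii below one, where the unfiltered network has a stable resting state.

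**Where the threshold comes from.** A projector $C=VV'$ replaces the linear part $W$ of the network by $V'WV$. The eigenvalues of $W$ fill a disc of radius $g$. Those of its compressions $V'WV$ range over the numerical range of $W$, a disc of radius $\sqrt2\,g$.

**Above the threshold.** When $\sqrt2\,g>1$, most neurons can be kept in their linear range and used as a lossless memory. The spare gain pays for coupling this memory to a small group of nonlinear neurons. Both couplings can be prescribed freely through the choice of $V$.

**Below the threshold.** Here one must exclude that a controller who knows $W$ exploits saturation over many time steps. This is done by showing that the constant $\sqrt2\,g$ survives the insertion of any fixed 1-Lipschitz nonlinearity.

## 2 Introduction

### 2.1 Motivation

Conceptors have been made diagonal [2] and adaptive [3], and are now used to steer language models whose weights stay frozen [4]. I know of no earlier theorem that delimits the nonlinear dynamics they can produce in a random network.

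Universality theorems for echo state networks [5, 6, 7] use trained weights or a trained readout. When that readout is fed back, it adds a new term to the recurrent weights. Closest in spirit is the work of Williams et al. [8], who approximate dynamical systems by learning only the biases of a much wider random network. Here the only free object is a passive filter, the required size is linear in that of the emulated network, and the critical gain is exact.

The proofs use several known ideas.

- The radius $\sqrt2$ of the numerical range is due to Collins, Gawron, Litvak and Życzkowski [9]. Matrix ranges of random matrices at fixed levels are studied in [10].
- My construction combines a greedy convexity argument like that of Knill, Laflamme and Viola [11] with the Halmos dilation [12] and Kashin-type random subspaces [13]. The resulting equations resemble those of low-rank networks [14].
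- The stability proof needs a version of Gordon's inequality [15] for several vectors at once. Matrix versions have recently appeared [16, 17], and I claim no priority for this tool. I prove the form needed here using Mourrat's contact-point method [18] and the Ghirlanda–Guerra identities [19]. The symmetry of overlaps under these identities goes back to Panchenko [20].

### 2.2 Mathematical Preliminaries

A prime denotes transposition and $\dagger$ the pseudoinverse. I write $X\cdot Y=\operatorname{tr}X'Y$, $|X|$ for the Euclidean or Frobenius norm, and $\|X\|$ for the operator norm. A *conceptor* is a symmetric matrix with $0\le C\le I$. It is *hard* if it is a projector. "With high probability" means with probability tending to one as $N\to\infty$.

I use the following published facts.

**(F1)** Take an $n\times N$ matrix with i.i.d. centered entries of variance one and finite fourth moment, where $n/N\to y\in(0,1]$. Its extreme singular values, divided by $\sqrt N$, tend to $1\pm\sqrt y$ [21].

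**(F2)** An $n\times m$ matrix with i.i.d. centered sub-Gaussian entries has norm $O(\sqrt n+\sqrt m+t)$ with probability at least $1-2e^{-t^2}$. For standard Gaussian entries and $n\ge m$, the expected extreme singular values lie in $[\sqrt n-\sqrt m,\sqrt n+\sqrt m]$ [22].

**(F3)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [22].

**(F4)** Let $b_i$ be i.i.d. and let $s$ be a bounded symmetric function. Given $b$, let $\sqrt N H$ be Hermitian with independent, centered, uniformly sub-Gaussian entries on and above the diagonal, of off-diagonal variance $s(b_i,b_j)$. Then the spectral distribution of $H$ converges in probability to a symmetric law. Its $2p$-th moment is the sum of $E\prod_{\{u,v\}}s(b_u,b_v)$ over the rooted plane trees with $p$ edges, the product running over the edges [23].

**(F5)** If $f$ is 1-Lipschitz, then
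$$x\mapsto\sup_y\inf_z\Big[f(z)+\frac{|y-z|^2}{4\varepsilon}-\frac{|x-y|^2}{2\varepsilon}\Big]$$
is 1-Lipschitz, lies within $\varepsilon$ of $f$, and has a $1/\varepsilon$-Lipschitz gradient [24].

I also use that $\{1,\dots,N\}$ has at most $(e/\kappa)^{\kappa N}$ subsets of size at most $\kappa N$.

## 3 Theory and Demonstrations

### 3.1 Networks and Signals

The network is
$$x(n+1)=C\tanh\big(Wx(n)+b\big),\qquad x(n)\in\mathbb R^N. \tag{1}$$
The entries of $\sqrt N\,W/g$ are i.i.d. with a fixed sub-Gaussian law of mean zero and variance one. The *gain* $g>0$ is the limiting spectral radius. The reservoir is *Gaussian* if this law is normal.

The biases $b_i$ are i.i.d. and independent of $W$, with a fixed law whose support contains $0$. The case $b=0$ is included. Put
$$g_b=g\,\big(E\operatorname{sech}^4 b_i\big)^{1/2}.$$
I then number the neurons in order of increasing $|b_i|$, which does not change the law of $W$. Neither $W$ nor $b$ is ever trained.

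**Definition 1.** The reservoirs are *conceptor-universal* if the following holds for every odd $C^1$ map $f:\mathbb R^d\to\mathbb R^d$, compact $\Omega\subset\mathbb R^d$ and $\varepsilon>0$. For each sufficiently small $\tau>0$, with high probability there are a conceptor $C$ and an injective linear map $\iota:\mathbb R^d\to\mathbb R^N$ such that
$$C\tanh(W\iota z+b)=\iota\big(z+\tau\tilde f(z)\big),\qquad \|\tilde f-f\|_{C^1(\Omega)}\le\varepsilon .$$

Oddness is forced by the symmetry of (1) when $b=0$, but it costs no generality. After a translation, $\Omega$ and $-\Omega$ are disjoint, and any $C^1$ field agrees near $\Omega$ with an odd one.

**Theorem 1.**

1. *Gaussian reservoirs with $b=0$ are conceptor-universal if and only if $g>1/\sqrt2$.*
2. *All reservoirs described above are conceptor-universal if $g_b>1/\sqrt2$.*
3. *For each $g\ne1/\sqrt2$, the equivalence in 1. also holds with biases $b_i\sim\mathcal N(0,\sigma^2)$, for all sufficiently small $\sigma$.*

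The proof is in Section 4.5. The basic simulations in [1] use 10% connectivity, spectral radius $1.5$ and bias scale $0.2$. The corresponding ensemble has $g_b>1.4$, so it falls under 2.

### 3.2 Below the Threshold

Let the conceptor and the drive vary in time:
$$x(n+1)=C(n)\tanh\big(Wx(n)+p(n)\big). \tag{2}$$
Here $p(n)$ comprises bias and input.

**Theorem 2.** *Let $W$ be Gaussian and $\rho>\sqrt2\,g$. There are $K,c,\sigma>0$ such that, for large $N$ and with probability at least $1-e^{-cN}$, the following hold for all sequences of conceptors and all initial states.*

1. *If $p\equiv0$, then $|x(n)|\le K\rho^n|x(0)|$.*
2. *If $\rho<1$ and $|p(n)|\le\sigma\sqrt N$ for all $n$, then two runs with the same conceptors and drive satisfy $|x(n)-\tilde x(n)|\le K\rho^n|x(0)-\tilde x(0)|$.*

The conceptors may be chosen with knowledge of $W$. In claim 1 they may also depend on the state, since every run determines some sequence. Claim 2 says that, under weak drive, no conceptor schedule can destroy the echo state property.

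The proof (Section 4.3) rests on the following inequality, proved in Section 4.2.

**Proposition 1.** *Let $W$ be Gaussian, $k\ge1$ and $\theta>\sqrt2\,g$. There are $c>0$ and $N_0$ with the following property. For $N\ge N_0$ and any deterministic 1-Lipschitz maps $\phi_j:\mathbb R^N\to\mathbb R^N$ with $\phi_j(0)=0$, with probability at least $1-e^{-cN}$,*
$$\sum_{j=0}^{k-1}y_{j+1}\cdot\phi_j(Wy_j)\le\theta\qquad\text{whenever}\quad\sum_{j=0}^k|y_j|^2=1. \tag{3}$$

### 3.3 Above the Threshold

Let $V$ have orthonormal columns and put $C=VV'$. After one step the state has the form $x=Vu$, and (1) becomes $u\mapsto V'\tanh(WVu+b)$. The next theorem says that this map can be prescribed.

**Theorem 3.** *Let $0<\rho<\sqrt2\,g_b$ and $\varepsilon>0$. There is $\delta>0$ such that with high probability the following holds simultaneously for all $k,m\le\delta N$, all $a\ge0$, and all $A\in\mathbb R^{k\times k}$, $B\in\mathbb R^{k\times m}$, $M\in\mathbb R^{m\times k}$ with*
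$$\|B\|\le a,\qquad\|M\|\le ga,\qquad\|A\|+6ga^2\le\rho. \tag{4}$$
*There is an $N\times k$ matrix $V$ with orthonormal columns, whose first $m$ rows form $B'$, such that for every input $p\in\mathbb R^m$ to the first $m$ neurons*
$$V'\tanh(WVu+b+p)=Au+B\tanh(Mu+p)+e(u,p). \tag{5}$$
*The error satisfies $|e(0,p)|\le\varepsilon\sqrt m$, and $\|\partial_ue(u,p)\|\le\varepsilon$ for $|u|\le\sqrt{\delta N}$.*

The proof (Section 4.4) constructs $V$. Taking $A=\rho$, $B=0$ and $b=0$ shows that the rate $\sqrt2\,g$ in Theorem 2 is optimal for every $g$.

The three applications that follow are proved in Section 4.5.

### 3.4 Example: Running Another Network

**Proposition 2.** *Fix $\tau\in(0,1]$ and $\Lambda,\varepsilon>0$ with $1-\tau+6\tau\Lambda<\sqrt2\,g_b$. There is $\delta>0$ such that with high probability the following holds for all $k\le\delta N$ and all $k\times k$ matrices $J$ with $\|J\|\le\Lambda$. Some hard conceptor of rank $k$ makes the reservoir obey, in linear coordinates on its range,*
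$$z(n+1)=(1-\tau)z(n)+\tau\tanh\big(Jz(n)+p(n)\big)+\text{error}.$$
*On $[-1,1]^k$ the error has norm at most $\varepsilon\sqrt k$ and Lipschitz constant at most $\varepsilon$.*

If $g_b>1/\sqrt2$, every $\Lambda$ is admissible for small $\tau$. One reservoir then contains a family of networks with order $N^2$ free weights. The linear size is optimal up to the constant, since $k\le N$.

### 3.5 Example: Vector Fields and Periodic Patterns

**Proposition 3.** *Let $g_b>1/\sqrt2$ and $\varepsilon>0$.*

1. *Let $O$ be an orthogonal $d\times d$ matrix, $f$ an odd $C^1$ map of $\mathbb R^d$, and $\Omega$ compact. For each sufficiently small $\tau>0$, with high probability there is a hard conceptor of rank $d$ on whose range the first $d$ neurons are coordinates and obey*
$$z\mapsto Oz+\tau\tilde f(z),\qquad\|\tilde f-f\|_{C^1(\Omega)}\le\varepsilon .$$
2. *Let $y(n)$ be any real sequence of period $L$. With high probability there is a hard conceptor of rank $L$ for which (1) has a locally exponentially stable $L$-periodic orbit with $|x_1(n)-y(n)|\le\varepsilon$ for all $n$.*

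Claim 2 involves neither a slowing of time nor a trained readout.

### 3.6 Morphing and Boolean Operations

Jaeger observed that linear mixtures of conceptors interpolate between patterns, and that negative coefficients extrapolate. Both effects can be obtained for arbitrary vector fields.

**Proposition 4.** *Let $g_b>1/\sqrt2$. Let $f_1,\dots,f_\ell$ be odd $C^1$ fields on $\mathbb R^d$, $\Omega$ compact, and $T,\Lambda,\varepsilon>0$. For each sufficiently small $\tau>0$, with high probability there are hard conceptors $C^1,\dots,C^\ell$ of rank $d$ and an injective linear map $\iota$ with the following property.*

*Suppose that $\sum\mu_j=1$, that $\sum|\mu_j|\le\Lambda$, and that $z:[0,T]\to\Omega$ solves $\dot z=\sum\mu_jf_j(z)$. Then the run of (1) with $C=\sum\mu_jC^j$ and $x(0)=\iota z(0)$ satisfies*
$$|\iota^\dagger x(n)-z(n\tau)|\le\varepsilon\qquad(n\tau\le T).$$

The Boolean operations also acquire a dynamical meaning. Apply Theorem 3 to a direct sum of modules, and let $C^I$ project onto the columns of $V$ that belong to a set $I$ of modules. By (5), $C^I$ runs precisely those modules, within the same error bounds. For hard conceptors, OR, AND and NOT are span, intersection and orthogonal complement [1]. Hence
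$$C^I\vee C^J=C^{I\cup J},\qquad C^I\wedge C^J=C^{I\cap J},\qquad C^I\wedge\neg C^J=C^{I\setminus J}.$$

### 3.7 Final Summary and Outlook

For bias-free Gaussian reservoirs, conceptor control becomes universal exactly when the limiting numerical radius exceeds one. The results have three limits.

- They are asymptotic. I have not optimized $\delta$, and they make no claim about a network of a hundred neurons.
- The conceptors are computed from $W$, $b$ and the target. Whether they can be learnt from driven state correlations is open.
- Stability is proved only for Gaussian weights and weak drive. The critical gain under strong bias is not determined.

## 4 Proofs and Algorithms

### 4.1 A Comparison Lemma

**Lemma 1.** *Fix $k$. Let $G$ (size $N\times N$) and $\Xi,Z$ (size $N\times k$) have independent $\mathcal N(0,1/N)$ entries. Let $Q\ge0$ have trace one. For each $Y\in\mathbb R^{N\times k}$ with $Y'Y=Q$, let $\Psi_Y:\mathbb R^{N\times k}\to\mathbb R$ be 1-Lipschitz with $\Psi_Y(0)=0$. Then, uniformly in $Q$ and $\Psi$,*
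$$E\sup_Y\Psi_Y(GY)\le\max_{P\ge0,\ \operatorname{tr}P\le1}E\sup_Y\big[\Psi_Y(\Xi Q^{1/2})+ZP^{1/2}\cdot Y\big]+o(1).$$

**Step 1: discretization and smoothing.** Fix $\varepsilon\in(0,1)$. Choose an $\varepsilon$-net $\mathcal X$ in $\{Y:Y'Y=Q\}$ with at most $(3/\varepsilon)^{kN}$ points. For $X\in\mathcal X$, apply (F5) to $\sup\{\Psi_Y:|Y-X|\le\varepsilon\}$ and then mollify. This gives a smooth function $\psi_X$ within $2\varepsilon$ of that supremum. It has $|\nabla\psi_X|\le1$, Hessian norm at most $1/\varepsilon$, and bounded higher derivatives.

Since $E\|G\|\le2$ and $E|ZP^{1/2}|\le1$, it suffices to prove the inequality for $(\psi_X)_{X\in\mathcal X}$ with error $O(\varepsilon)$. Put
$$\beta=\frac{k\log(3/\varepsilon)}{\varepsilon},\qquad\tau=\frac{\varepsilon}{\beta k^2}.$$

**Step 2: interpolation.** For $i<j$ let
$$\alpha_{ij}(X,Y)=(X'Y)_{ij}-(X'Y)_{ji}=X\cdot J_{ij}Y,$$
where $J_{ij}$ is an antisymmetric operator of norm one. Let $p_0=p_0(\tau)$ be the integer fixed in Step 4. For $1\le p\le p_0$, consider the kernels
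$$(X\cdot Y)^{2p}\qquad\text{and}\qquad(X\cdot Y)^{2p}+\alpha_{ij}(X,Y)^{2p}. \tag{6}$$
They are positive semidefinite, because $I+J_{ij}^{\otimes2p}$ is symmetric and positive semidefinite. They equal one on the diagonal. For each kernel take an independent centered Gaussian field $\gamma$ on $\mathcal X$ with that covariance.

For $t\in[0,1]$ put
$$H_X=\sqrt t\,GX+\sqrt{1-t}\,\Xi Q^{1/2},\qquad U_X=\nabla\psi_X(H_X),\qquad S_X=U_X'U_X .$$
Let $O_1(X),\dots,O_r(X)$ list the entries of $S_X$ and the fields $\gamma(X)/\sqrt N$. Define
$$\hat F(t,P,\lambda)=\frac1{\beta N}\log\sum_{X\in\mathcal X}\exp\Big(\beta N\Big[\psi_X(H_X)+ZP^{1/2}\cdot X+\sum_l\lambda_lO_l(X)\Big]\Big)$$
and $F=E\hat F$. Brackets $\langle\cdot\rangle$ denote averages over independent samples from the associated Gibbs measure. Constants $c$ depend only on $k$ and $\varepsilon$. Since $E\max_X|O_l(X)|\le c$, the function $F$ is $c$-Lipschitz in $\lambda$.

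Let $\delta>0$ be small and $\lambda^\circ=(2\delta,\dots,2\delta)$. Choose a maximizer of
$$F(t,P,\lambda)-\varepsilon t-\delta^{-2}|\lambda-\lambda^\circ|^2 \tag{7}$$
over $t\in[0,1]$, $P\ge0$ with $\operatorname{tr}P\le1-t$, and $\lambda\in\mathbb R^r$. It satisfies $|\lambda-\lambda^\circ|\le c\delta^2$, so $\delta\le\lambda_l\le3\delta$.

I will show that $t=0$ when $\delta$ is small and $N$ is large. Then $F(1,0,\lambda^\circ)\le F(0,P,\lambda)+\varepsilon$. Removing the $\lambda$ terms costs $c\delta$, and replacing the logarithmic sum by a maximum costs $\varepsilon$. This proves the lemma. All quantities below are evaluated at the maximizer.

**Step 3: concentration.** Put $\nu_l=2\delta^{-2}(\lambda_l-2\delta)$. Maximality gives
$$F(\lambda\pm ye_l)-F(\lambda)\mp\nu_ly\le y^2/\delta^2 .$$
For $y>0$, Jensen's inequality gives
$$y\,\langle|O_l-\nu_l|\rangle\le\frac{\log2}{\beta N}+\max_\pm\big[\hat F(\lambda\pm ye_l)-\hat F(\lambda)\mp\nu_ly\big].$$
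For bounded $\lambda$, the Hessian bound makes $\hat F$ a $c/\sqrt N$-Lipschitz function of the underlying standard Gaussians. So $E|\hat F-F|\le c/\sqrt N$ by (F3). Taking $y=N^{-1/4}$ yields
$$E\langle|O_l-\nu_l|\rangle=o(1). \tag{8}$$
In particular $E\langle|S_X-\bar S|\rangle=o(1)$, where $\bar S=E\langle S_X\rangle\ge0$ has trace at most one.

**Step 4: overlaps are almost symmetric.** I claim that $E\langle|\alpha|\rangle\le3\tau$ for each $\alpha=\alpha_{ij}$ and large $N$.

Let $K$ be a kernel from (6), with observable $O_l$. Write $K_{ab}=K(X^a,X^b)$ for samples $X^1,X^2,\dots$ Let $w$ be a function of $X^1,\dots,X^n$ with $|w|\le1$. Gaussian integration by parts gives
$$E\langle w\,O_l(X^1)\rangle=\beta\lambda_l\,E\Big\langle w\Big(1+\sum_{a=2}^nK_{1a}-nK_{1,n+1}\Big)\Big\rangle .$$
Apply (8), and eliminate $\nu_l$ using the case $n=1$, $w=1$. Since $\lambda_l\ge\delta$,
$$nE\langle wK_{1,n+1}\rangle=E\langle w\rangle E\langle K_{12}\rangle+\sum_{a=2}^nE\langle wK_{1a}\rangle+o(1). \tag{9}$$
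By linearity, (9) holds when $K$ is any even polynomial in $\alpha$ of degree at most $2p_0$.

Next, there is $n_0=n_0(\tau)$ such that no $n_0$ unit vectors have $|\alpha|\ge\tau$ for all pairs. Indeed, a tournament on $2^q$ vertices has a transitive subtournament on $q$ vertices. So among $2^q$ such vectors there are $X^1,\dots,X^q$ with $\alpha(X^a,X^b)\ge\tau$ for $a<b$. By Hilbert's inequality, the matrix with off-diagonal entries $1/(b-a)$ and zero diagonal has norm at most $\pi$. Thus
$$2\tau q(\log q-1)\le\sum_{a\ne b}\frac{X^a\cdot J_{ij}X^b}{b-a}\le\pi q,$$
which bounds $q$.

Choose an integer $L$ with $2n_0^2/L<\tau^{n_0-1}$, and put $\tau_h=\tau(1+h/L)$. For $0\le h<L$ choose an even polynomial $\pi_h:[-1,1]\to[0,1]$ that is within $1/L$ of $\mathbf 1\{|\alpha|\ge\tau_h\}$ outside the band $\tau_h\le|\alpha|<\tau_{h+1}$. Let $2p_0$ bound their degrees.

One of these bands has $E\langle\cdot\rangle$-probability at most $1/L$. For that $h$, the indicator $\chi=\mathbf 1\{|\alpha|\ge\tau_h\}$ satisfies $E\langle|\chi-\pi_h(\alpha)|\rangle\le2/L$. Hence (9) holds for $\chi$ with an additional error of at most $4n/L$.

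Let $w$ indicate that $\chi=1$ for all pairs among $X^1,\dots,X^n$, and put $P_n=E\langle w\rangle$. By symmetry of the samples and (9),
$$P_{n+1}\ge P_n-nE\langle w(1-\chi_{1,n+1})\rangle\ge P_2P_n-4n/L-o(1).$$
Since $P_1=1$ and $P_{n_0}=0$, we get $P_2^{\,n_0-1}\le2n_0^2/L+o(1)$. So $P_2\le\tau$ for large $N$, and $E\langle|\alpha|\rangle\le2\tau+P_2\le3\tau$.

**Step 5: the maximizer has $t=0$.** Suppose $t>0$. Then $(t-s,\,P+s\bar S,\,\lambda)$ is admissible for small $s\ge0$.

Let $\tilde U_X$ be the gradient in $H_X$ of $\psi_X+\sum\lambda_lO_l$, so that $|\tilde U_X-U_X|\le c\delta$. Corresponding rows of $H_X$ and $H_Y$ have cross-covariance $(tX'Y+(1-t)Q)/N$, which does not depend on $t$ when $X=Y$. The field $ZP^{1/2}\cdot X$ has covariance $P\cdot X'Y/N$. Gaussian interpolation therefore gives the right derivative of (7) at $s=0$ as
$$\varepsilon+\frac\beta2E\big\langle(\bar S-\tilde U_X'\tilde U_Y)\cdot(Q-X'Y)\big\rangle, \tag{10}$$
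where $X,Y$ are two samples.

The symmetric part of $Q-X'Y$ is $\frac12(X-Y)'(X-Y)\ge0$, of norm at most $2$. Its antisymmetric part has norm at most $\sum_{i<j}|\alpha_{ij}|$. The symmetric part of $\bar S-U_X'U_Y$ is
$$\bar S-\tfrac12(S_X+S_Y)+\tfrac12(U_X-U_Y)'(U_X-U_Y),$$
and its antisymmetric part has norm at most one. Two positive semidefinite matrices have a nonnegative inner product, so
$$(\bar S-U_X'U_Y)\cdot(Q-X'Y)\ge-|S_X-\bar S|-|S_Y-\bar S|-\sum_{i<j}|\alpha_{ij}|.$$
By Steps 3 and 4, (10) is at least
$$\varepsilon-\tfrac34\beta k^2\tau-c\delta-o(1)=\varepsilon/4-c\delta-o(1).$$
This is positive for small $\delta$ and large $N$, contradicting maximality. ∎

### 4.2 Proof of Proposition 1 (Section 3.2)

Write $W=gG$ and $Y=(y_0,\dots,y_k)$. First fix $Q=Y'Y$. The function
$$\Psi_Y(h_0,\dots,h_k)=g^{-1}\sum_{j<k}y_{j+1}\cdot\phi_j(gh_j)$$
is 1-Lipschitz. It has the form $Y\cdot\Phi(H)$ with $|\Phi(H)|\le|H|$. The supremum on the right of Lemma 1 is therefore at most $|\Phi(\Xi Q^{1/2})+ZP^{1/2}|$.

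Since $Z$ is centered and independent of $\Xi$, this norm has mean square at most $\operatorname{tr}Q+\operatorname{tr}P\le2$. So the supremum of the left side of (3) over $Y'Y=Q$ has mean at most $\sqrt2\,g+o(1)$. It is 1-Lipschitz in $W$. By (F3), it exceeds any fixed $\theta_0\in(\sqrt2\,g,\theta)$ with exponentially small probability.

Outside an event of probability $e^{-N/2}$ we have $\|W\|\le3g$, and the left side of (3) is $6g$-Lipschitz in $Y$. Every $Y$ can be written $UQ^{1/2}$ with $U'U=I$. A union bound over a finite net of the matrices $Q^{1/2}$, chosen independently of $N$, completes the proof. ∎

### 4.3 Proof of Theorem 2 (Section 3.2)

Choose $\sqrt2\,g<\theta_0<\theta<\rho$ and an integer $k\ge\theta/(\rho-\theta)$. Work on the event $\|W\|\le3g$.

*Claim 1.* Put $T_s(h)=\tanh(sh)/s$. These maps are 1-Lipschitz and satisfy
$$|T_s(h)-T_{s'}(h)|\le|h|\,|\log(s/s')|,\qquad|T_s(h)-h|\le s^2|h|^3/3,\qquad|T_s(h)|\le\sqrt N/s .$$
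Apply Proposition 1 with $\theta_0$ and $\phi_j=T_{r\rho^j}$, for $r$ in a geometric grid of $O(\log N)$ points. The three estimates extend the conclusion, with $\theta$, to all $r>0$. After rescaling,
$$\sum_{j<k}y_{j+1}\cdot\rho^{-j}\tanh(\rho^jWy_j)\le\theta\sum_{j\le k}|y_j|^2\qquad\text{for all }y_0,\dots,y_k. \tag{11}$$

A conceptor satisfies $C^2\le C$. Hence every undriven run has
$$|x(j+1)|^2\le x(j+1)\cdot\tanh(Wx(j)).$$
With $y_j=\rho^{-j}x(j)$, inequality (11) gives $\rho\sum_{j=1}^k|y_j|^2\le\theta\sum_{j=0}^k|y_j|^2$, and therefore
$$\sum_{j=1}^k|y_j|^2\le k|y_0|^2 .$$
So $|y_j|\le\sqrt k\,|y_0|$ for all $j\le k$, and $|y_j|\le|y_0|$ for some $1\le j\le k$. Restarting at that time and repeating gives $|x(n)|\le\sqrt k\,\rho^n|x(0)|$.

*Claim 2.* Let $\mathcal D$ be the set of diagonal matrices $0\le D\le I$ with $\operatorname{tr}(I-D)\le\lfloor\kappa N\rfloor$. It is the convex hull of at most $(e/\kappa)^{\kappa N}$ zero-one matrices. For small $\kappa$, Proposition 1, a union bound and convexity give
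$$\sum_{j<k}y_{j+1}\cdot D_jWy_j\le\theta\sum_{j\le k}|y_j|^2\qquad\text{for all }y_j\text{ and all }D_j\in\mathcal D, \tag{12}$$
outside an event of exponentially small probability.

Choose $q$ with $\sqrt k\,\rho^q\le1/2$. Comparison with an undriven run over $q$ steps gives
$$|x(n+q)|\le\tfrac12|x(n)|+K_1\sigma\sqrt N,$$
with $K_1$ independent of $N$ and $\sigma$. Also $|x(n)|\le\sqrt N$ for $n\ge1$. Thus $|x(n)|\le3K_1\sigma\sqrt N$ from some time $n_1$ on, where $n_1$ does not depend on $N$.

The difference $\Delta$ of two runs obeys $\Delta(n+1)=C(n)D(n)W\Delta(n)$, with $D(n)$ diagonal and $0\le D(n)\le I$. If $h,\tilde h$ are the two arguments of $\tanh$, the mean value theorem gives $\operatorname{tr}(I-D(n))\le|h|^2+|\tilde h|^2$. For small $\sigma$, therefore, $D(n)\in\mathcal D$ for all $n\ge n_1$.

The argument for claim 1 now applies to $\Delta$, with (12) in place of (11). The first $n_1$ steps contribute a constant factor. ∎

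### 4.4 Proof of Theorem 3 (Section 3.3)

Call a subspace *$(\kappa,\omega)$-spread* if each of its unit vectors has norm at most $\omega$ on every set of at most $\kappa N$ coordinates.

**Lemma 2.** *Let $c,\omega>0$. For all sufficiently small $\kappa>0$ and large $N$, every subspace of $\mathbb C^N$ of dimension at least $cN$ contains a $(\kappa,\omega)$-spread subspace of dimension $\lfloor\kappa N\rfloor$.*

*Proof.* Let the columns of $J$ be an orthonormal basis of the subspace. Let $\Gamma$ be a real standard Gaussian matrix with $\lfloor\kappa N\rfloor$ columns, such that $J\Gamma$ is defined. By (F2) and (F3), the least singular value of $J\Gamma$ is at least $\frac12\sqrt{cN}$ with high probability.

For a set $T$ of at most $\kappa N$ rows, the real and imaginary parts of $J_T$ are contractions of rank at most $\kappa N$. By (F2) and a union bound, with high probability $\|J_T\Gamma\|=O\big(\sqrt{\kappa\log(e/\kappa)N}\big)$ for all such $T$. For small $\kappa$, the range of $J\Gamma$ is the required subspace. ∎

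**Step 1: properties of the reservoir.** Put $d_i=\operatorname{sech}^2b_i$ and $D=\operatorname{diag}(d_i)$. Fix $\rho_1\in(\rho,\sqrt2\,g_b)$ and an integer $q$ with $3\pi g/q\le\rho_1-\rho$. Let $\theta_j=2\pi j/q$.

Before the renumbering of neurons, the Hermitian part of $e^{-i\theta_j}DW$ satisfies (F4) with $s(b_u,b_v)=g^2(d_u^2+d_v^2)/4$. Expand the product over the $p$ edges of a tree and use $Ed^{2n}\ge(Ed^2)^n$. Each tree then contributes at least $(g_b^2/2)^p$. There are $4^{p-o(p)}$ trees, so the support of the limit law reaches $\sqrt2\,g_b$. Hence there is $c>0$ such that, with high probability, each of these $q$ Hermitian matrices has at least $2cN$ eigenvalues above $\rho_1$.

Choose $\omega\le\min(\varepsilon,10^{-3})$ with $8g\omega\sqrt{q+1}\le\varepsilon$. Then choose $\kappa$ small, and finally $\delta$ much smaller than $\kappa$. Let $S$ be the first $m_0=\lfloor\delta N\rfloor$ neurons and $R$ the rest. Let $t$ be the normalization of $\tanh b_R$, or zero if that vector vanishes, and put $\Pi=I-tt'$. With high probability:

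- $\|W\|\le2.01g$, by (F1).
- Every submatrix of $W$ with at most $\kappa N$ rows and columns has norm at most $g\omega$, by (F2) and a union bound.
- $|W_{SR}t|\le g\omega$, and $|b_i|\le\omega$ for $i\in S$, by the law of large numbers.
- The $m_0$ singular values of $W_{SR}\Pi$ are at least $0.995g$, by (F1) and the preceding item.

The rest of the proof is deterministic. Put $L=(DW)_{RR}$, and let $\mathcal R$ be the range of $\Pi W_{SR}'$. A unit vector of $\mathcal R$ has the form $W_{SR}'w-tt'W_{SR}'w$ with $|w|\le1/(0.995g)$. So $\mathcal R$ is $(\kappa,3\omega)$-spread.

**Step 2: a workspace independent of the target.** Let $\mathcal Z$ be the span of $\mathcal R$, $L\mathcal R$, $L'\mathcal R$, the columns of $(DW)_{RS}$, and $t$. Its dimension is at most $4m_0+1$.

By Cauchy interlacing and Lemma 2, there are $(\kappa,\omega)$-spread subspaces $\mathcal E_j\subset\mathbb C^R$ of dimension $\lfloor\kappa N\rfloor$ on which
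$$\operatorname{Re}\big(e^{-i\theta_j}v^*Lv\big)\ge\rho_1|v|^2 .$$

For $j\le q$ and $l\le m_0$, choose successively unit vectors $v_{jl}=(\xi_{jl}+i\eta_{jl})/\sqrt2\in\mathcal E_j$, with $\xi_{jl},\eta_{jl}$ real. Require each new vector $v$ to be orthogonal to $\mathcal Z$, and to $w$, $Lw$ and $L'w$ for all earlier real and imaginary parts $w$. Require also that
$$v'v=0,\qquad v'Lv=0\qquad\text{(no complex conjugation).} \tag{13}$$
There are at most $(6q+4)m_0+1$ linear conditions, so for small $\delta$ at least three dimensions remain. Two homogeneous quadratic equations in three complex variables have a common nonzero solution. The choice is therefore possible.

By (13), $\xi_{jl}$ and $\eta_{jl}$ are orthonormal, and the compression of $L$ to their plane is
$$\operatorname{Rot}(z_{jl})=\begin{pmatrix}\operatorname{Re}z_{jl}&\operatorname{Im}z_{jl}\\-\operatorname{Im}z_{jl}&\operatorname{Re}z_{jl}\end{pmatrix},\qquad z_{jl}=v_{jl}^*Lv_{jl}.$$
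Different planes are orthogonal, and $L$ has no matrix entries between them. Let $\mathcal U$ be their sum.

For fixed $j$, a unit vector in the sum of the planes $(j,l)$ is $\sqrt2$ times the real part of a unit vector of $\mathcal E_j$. By the Cauchy–Schwarz inequality, $\mathcal R\oplus\mathcal U$ is thus $(\kappa,3\omega\sqrt{q+1})$-spread.

**Step 3: prescribing a compression.** I claim that every $k\times k$ matrix $A_1$ with $k\le m_0$ and $\|A_1\|\le\rho$ equals $V_2'LV_2$ for some $V_2$ with orthonormal columns in $\mathcal U$.

Fix $l$. Since $|z_{jl}|\le3g$, the convex hull of $z_{1l},\dots,z_{ql}$ has support function at least $\rho_1-3\pi g/q\ge\rho$. So any $z$ with $|z|\le\rho$ is a convex combination $\sum_j\pi_jz_{jl}$. The vectors $\sum_j\sqrt{\pi_j}\,\xi_{jl}$ and $\sum_j\sqrt{\pi_j}\,\eta_{jl}$ are orthonormal and compress $L$ to $\operatorname{Rot}(z)$.

With $X=A_1/\rho$, the matrix
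$$\begin{pmatrix}X&-(I-XX')^{1/2}\\(I-X'X)^{1/2}&X'\end{pmatrix}$$
is orthogonal. Its determinant is $1$, by continuity from $X=0$. It is therefore orthogonally similar to a direct sum of $k$ plane rotations. Realize $\rho$ times these rotations using $l=1,\dots,k$, undo the similarity, and keep the first $k$ columns. This gives $V_2$.

**Step 4: assembling the conceptor.** Given $A,B,M$ as in (4), pad $B$ and $M$ with zeros to $m_0$ columns and rows respectively. Put
$$V_1=(W_{SR}\Pi)^\dagger(M-W_{SS}B'),\qquad V_0=\begin{pmatrix}B'\\V_1\end{pmatrix},\qquad A_0=V_1'(DWV_0)_R .$$
The columns of $V_1$ lie in $\mathcal R$. Step 1 gives
$$\|V_1\|\le1.01a,\qquad\|V_0\|^2\le2.03a^2<\tfrac12,\qquad\|A_0\|\le3ga^2 .$$
Set $T=(I-V_0'V_0)^{1/2}$ and $A_1=T^{-1}(A-A_0)T^{-1}$. Since $2.03\rho<3g$,
$$\|A_1\|\le\frac{\rho-3ga^2}{1-2.03a^2}\le\rho .$$
Take $V_2$ from Step 3 and define
$$V=\begin{pmatrix}B'\\V_R\end{pmatrix},\qquad V_R=V_1+V_2T .$$
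Since $\mathcal U\perp\mathcal Z$, the cross terms vanish and
$$V'V=I,\qquad(WV)_S=M,\qquad V_R'(DWV)_R=A_0+TA_1T=A,\qquad V_R'\tanh b_R=0 .$$

**Step 5: the error.** Put $h=(WVu)_R$. These identities give (5) with $e=e_S+e_R$, where
$$e_S=B\big[\tanh(Mu+p+b_S)-\tanh(Mu+p)\big],$$
$$e_R=V_R'\big[\tanh(b_R+h)-\tanh b_R-D_{RR}h\big].$$
Only $m$ columns of $B$ can be nonzero, and $a<1$. So $|e_S|\le\omega\sqrt m$ and $\|\partial_ue_S\|\le g\omega$.

The term $e_R$ vanishes at $u=0$. Its derivative is $V_R'\Delta(WV)_R$, where $\Delta$ is diagonal with $|\Delta_{ii}|\le\min(1,|h_i|)$. If $|u|\le\sqrt{\delta N}$, then $\sum_i\Delta_{ii}^2\le9g^2\delta N\le\lfloor\kappa N\rfloor$. Thus $|\Delta v|^2$ is at most the sum of the $\lfloor\kappa N\rfloor$ largest $v_i^2$.

The range of $V_R$ lies in the spread space $\mathcal R\oplus\mathcal U$, so $\|\Delta V_R\|\le3\omega\sqrt{q+1}$. Hence $\|\partial_ue_R\|\le7g\omega\sqrt{q+1}$, and $\|\partial_ue\|\le\varepsilon$. ∎

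### 4.5 Proofs of Propositions 2–4 and Theorem 1 (Sections 3.1, 3.4–3.6)

**Proposition 2.** Put $a=\sqrt{\tau\Lambda/g}$ and $s=a/\tau$. Apply Theorem 3 with $A=(1-\tau)I$, $B=aI$ and $M=J/s$, in the coordinates $u=sz$. Decrease its $\varepsilon$ and $\delta$ by factors depending only on $s$. ∎

**Proposition 3.** The maps $B_0\tanh(M_0z)$ are $C^1$-dense, on compact sets, among odd $C^1$ maps. To see this, differentiate $\tanh(t\,w\cdot z)$ repeatedly in $t$ at $0$. All odd Taylor coefficients of $\tanh$ are nonzero, so the closed span contains every $(w\cdot z)^{2j+1}$. These powers span the odd polynomials, which are dense.

*Claim 1.* Choose $B_0\tanh(M_0z)$ within $\varepsilon/2$ of $f$ in $C^1(\Omega)$. Choose $a>0$ with $1+6ga^2<\sqrt2\,g_b$, and then $s$ with $1/s\le a/2$ and $\|M_0\|/s\le ga$. Whenever $s\tau\|B_0\|\le a/2$, condition (4) holds for
$$A=O,\qquad B=\big(I/s,\ \ s\tau B_0\big),\qquad M=\begin{pmatrix}0\\M_0/s\end{pmatrix}.$$
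The first $d$ coordinates of $x=sVz$ are $z$. They obey
$$z\mapsto Oz+\tau B_0\tanh(M_0z)+e(sz,0)/s .$$
Choose the accuracy in Theorem 3 so that the last term has $C^1(\Omega)$ norm at most $\tau\varepsilon/2$.

*Claim 2.* Put $z_n=(y(n),\dots,y(n+L-1))'$, and let $O$ be the cyclic shift, so that $Oz_n=z_{n+1}$. Choose $r\le\varepsilon$ such that the closed balls of radius $r$ about the distinct points $\zeta\in\{\pm z_n\}$ are disjoint. Choose an odd $C^1$ map with $f(z)=-O(z-\zeta)$ on each ball.

Apply claim 1 with accuracy $\min(r,1)/2$ and $\tau\le1$. The resulting map sends $z_n$ to within $\tau r/2$ of $z_{n+1}$, and has Lipschitz constant at most $1-\tau/2$ on each ball. It therefore maps the ball about $z_n$ into the ball about $z_{n+1}$, and its $L$-th iterate is a contraction. This gives the stable orbit. Stability holds in all of $\mathbb R^N$ near the orbit, because the update is Lipschitz and takes values in the range of $C$. ∎

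**Proposition 4.** Approximate each $f_j$, on a ball containing a neighborhood of $\Omega$, by a bias-free tanh network $\tilde f_j$. On $\mathbb R^{d(\ell+1)}$ consider
$$\Phi(u_0,\dots,u_\ell)=\big(u_0,\ \eta s\tilde f_1(u_0/s),\ \dots,\ \eta s\tilde f_\ell(u_0/s)\big).$$
For large $s$ and then small $\eta$, this target satisfies (4) with $\|A\|=1$. Put $t=\tau/\eta$. By Theorem 3, some $V$ realizes $\Phi$ with error at most $t^2$ on a fixed large ball.

Let $U_j$ be the block column with $I$ in position $0$, $tI$ in position $j$, and zeros elsewhere. Then $C^j=VU_jU_j'V'/(1+t^2)$ is a hard conceptor of rank $d$. With $U_\mu=\sum\mu_jU_j$,
$$\sum_j\mu_jC^j=V\big(U_\mu U_\mu'+O(t^2)\big)V' .$$

Let $\iota$ be $s$ times the first $d$ columns of $V$. The run stays of the form $x=Vu$, with $u_1,\dots,u_\ell=O(t)$. The readout $\hat z=\iota^\dagger x=u_0/s$ obeys
$$\hat z(n+1)=\hat z(n)+\tau\sum_j\mu_j\tilde f_j(\hat z(n))+O(\tau^2),$$
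with constants independent of $N$ and $\mu$. This is a consistent Euler scheme. The discrete Gronwall inequality gives the claim once the $\tilde f_j$ are close enough to the $f_j$ and $\tau$ is small. ∎

**Theorem 1.** Claim 2 is Proposition 3 with $O=I$. It gives the positive parts of claims 1 and 3, since $g_b=g$ for $b=0$ and $g_b\to g$ as $\sigma\to0$.

Suppose that $b=0$ and $g\le1/\sqrt2$. Apply Definition 1 to $f(z)=z$ on $[-1,1]$, with $\varepsilon=1/2$. A realization would fix $0$ and have derivative at least $1+\tau/2$ there. This contradicts claim 1 of Theorem 2 with $\rho=1+\tau/4$.

Finally, suppose that $g<1/\sqrt2$ and that the bias scale $\sigma$ is small. Then $|b|\le2\sigma\sqrt N$ with high probability, so claim 2 of Theorem 2 applies, and (1) has at most one fixed point for every conceptor. A sufficiently accurate realization of $f(z)=z-z^3$ on $[-2,2]$ would have fixed points near both $1$ and $-1$. ∎
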